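# A Short Proof of the Equivariance Error Bound for Transformation Learnable Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group equivariant convolutions preserve a symmetry exactly on the plane, but only approximately on a pixel grid. For ReLU networks built from transformation learnable convolutions (TL-Conv), Tan et al. bound the resulting error by $\tilde C\|w-\hat w\|+Ch^2$, where $w-\hat w$ is the error in the learned transformation and $h$ is the mesh size. We give a short, self-contained proof of this bound for every depth, with constants no larger than theirs. It consists of two calculus estimates and one induction over the layers. The main observation is that Rolle's theorem controls the kinks created by ReLU, so the activation needs no separate treatment. We also make explicit two conventions on which the statement depends, and show that it fails without either one.

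**Index Terms**—Equivariant convolution, learnable transformation, equivariance error, ReLU, trapezoidal rule.

## I. Introduction

Equivariance is a standard way to build a symmetry of images into a network. Most rotations do not preserve the pixel grid, so a practical equivariant network needs an estimate of how much symmetry is lost in sampling.

Tan et al. [1] introduced TL-Conv, in which the rotation group is conjugated by a learnable matrix. Their main result, Theorem 4 of [1], bounds the equivariance error of an entire ReLU network. The error is of first order in the mismatch of the learned parameters and of second order in the mesh size.

However, a bound for one layer cannot simply be iterated. Second-order quadrature estimates normally require a bounded Hessian, and ReLU destroys this property after the first layer. We remove this obstacle directly. Our contributions are as follows:

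1) We show that the trapezoidal rule keeps its second-order accuracy when a smooth integrand is replaced by zero on some of the regions where it has constant sign. This covers linear layers and ReLU layers at once.

2) We deduce Theorem 4 of [1] by one induction, which handles input, intermediate and output layers together. Derivative bounds never accumulate through the network. The coefficient of $h^2$ therefore has $3L$ terms at depth $L$, in place of a triple sum. The single-layer result, Theorem 3 of [1], is the case $L=1$.

3) We clarify the hypotheses. The learnable scales must stay in a fixed range, as a footnote of [1] assumes, and the support condition must apply to the filters that are actually sampled. If either convention is dropped, the statement is false.

Sec. II reviews earlier work and Sec. III fixes the setting. Sec. IV states the results, Sec. V gives the counterexamples, and Sec. VI concludes. The Appendix contains the complete proofs.

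## II. Related Work

### A. Equivariant CNNs and Their Error Bounds

Cohen and Welling [2] introduced group equivariant convolutions. Shen et al. [3] and Xie et al. [4] obtained $O(h^2)$ errors for one layer by viewing it as the discretization of an exactly equivariant operator, a viewpoint that we adopt. Fu et al. [5] gave a multi-layer bound for ordinary rotations, and [1] extended such bounds to learned groups. These two papers are the closest to ours. Their proofs are in supplementary material that we have not seen, so our comparisons concern their statements and constants. The later paper [6] estimates the equivariance error of an optimal restoration operator, which is a different object.

### B. Discretization, Deformation and Quadrature

Propagating layerwise errors by Lipschitz constants is standard; see [7] for equivariance errors and [8] for discretization errors. Controlling a deformed filter through $\int\|y\|\,\|\nabla k(y)\|\,dy$ is familiar from the stability theory of convolutional networks [9], [10], and Lemma 2 is an estimate of that kind.

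Lemma 1 uses the classical integration by parts against a Peano kernel [11]. The principle behind it, that truncation preserves the property of having a finite measure as Hessian, is known from work of Savaré and Tomarelli [12], [13]. Here we give an elementary quantitative form of that principle and use it to shorten the network analysis. No result of the cited papers is needed in the proofs.

## III. Transformation Learnable Equivariant Networks

### A. Preliminaries of TL-Conv

**Transformation Group:** Let $S$ be the group of rotations by multiples of $2\pi/t$, and fix $\tilde A\in S$. For $w=[\alpha,s_x,s_y]$, put

$$
D_w=\begin{bmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{bmatrix}\begin{bmatrix}s_x&0\\0&s_y\end{bmatrix},
\qquad g_w=D_w\tilde A^{-1}D_w^{-1}.
$$

Note that $\det g_w=1$. The network uses the parameter $w$, while images are transformed with $\hat w$. Vector norms are Euclidean and matrix norms are operator norms.

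**Channels and Filters:** Layer $l$ has $n_l$ channels, counting each orientation as a channel. An image channel has an index $c$, which $S$ fixes. A feature channel has an index $(c,B)$ with $B\in S$, and $\tilde A(c,B)=(c,\tilde AB)$. The filter $k^l_{ij}$ from channel $j$ to channel $i$ is obtained from a base filter $\varphi$ by

$$
\begin{aligned}
k_{(c,B),c'}(y)&=\varphi_{cc'}(B^{-1}D_w^{-1}y)&&\text{(input layer)},\\
k_{(c,B),(c',A)}(y)&=\varphi_{cc',B^{-1}A}(B^{-1}D_w^{-1}y)&&\text{(intermediate layer)},\\
k_{c,(c',B)}(y)&=\varphi_{cc'}(B^{-1}D_w^{-1}y)&&\text{(output layer)}.
\end{aligned}
$$

Since $(\tilde A^{-1}B)^{-1}D_w^{-1}g_w=B^{-1}D_w^{-1}$, all three types satisfy

$$
k^l_{ij}(y)=k^l_{\tilde A^{-1}i,\,\tilde A^{-1}j}(g_wy).\tag{1}
$$

**Calculation of Convolutions:** Let $p$ be the filter size and $h$ the mesh size. Write $\rho=(p+1)h/2$ and $C_d=2\rho$. The $p\times p$ stencil is $W=\{-\rho+h,\dots,-\rho+ph\}^2$. For an input function $r$ with $n_0$ channels, set $N^0[r]=r$ and

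$$
N^l[r]_i(x)=\sum_j\sum_{\delta\in W}k^l_{ij}(\delta)\,\sigma_l\big(N^{l-1}[r]_j(x-\delta)\big),\tag{2}
$$

where $\sigma_1$ is the identity and $\sigma_l=\mathrm{ReLU}$ for $l\ge2$. On the pixel grid, (2) is the discrete network. On all of $\mathbb R^2$, it is the latent function of the network's output. The sums read samples of $r$ wherever they are needed, so padding is not modelled.

**Equivariance Error:** Images and feature maps are transformed by

$$
(\pi_{\tilde A}u)_i(x)=u_{\tilde A^{-1}i}(g_{\hat w}x).
$$

The equivariance error of an $L$-layer network is

$$
E=\big\|N^L[\pi_{\tilde A}r]-\pi_{\tilde A}N^L[r]\big\|_\infty ,
$$

with the supremum over all channels and all $x\in\mathbb R^2$. A final ReLU could only decrease it.

### B. Conditions and Constants

**(A)** Every channel of $r$ and every base filter $\varphi$ of layer $l$ is $C^2$, with

$$
\begin{gathered}
|r_j|\le F_0,\quad\|\nabla r_j\|\le G_0,\quad\|\nabla^2r_j\|\le H_0,\\
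|\varphi|\le F_l,\quad\|\nabla\varphi\|\le G_l,\quad\|\nabla^2\varphi\|\le H_l,\quad
\varphi(y)=0\ \text{ for }\|y\|\ge\rho .
\end{gathered}
$$

The constants $F_0,\dots,F_L$ are positive.

**(B)** The scales in $w$ and $\hat w$ lie in $[1/2,3/2]$.

**(C)** The sampled filters also satisfy $k^l_{ij}(y)=0$ for $\|y\|\ge\rho$.

Condition (A) is the displayed hypothesis of Theorem 4 in [1], and (B) is the range assumed in a footnote there. If the latent function of a filter in that theorem means $k^l_{ij}$, then (C) is its support hypothesis. If it means the base filter, then (C) has to be added. It is automatic when $s_x,s_y\le1$, and otherwise it keeps the stencil from cutting off a stretched filter.

For $l\ge1$, define

$$
\begin{gathered}
a_0=\frac{G_0}{F_0},\quad b_0=\frac{H_0}{F_0},\quad a_l=\frac{2G_l}{F_l},\quad b_l=\frac{4H_l}{F_l},\\
Q_l=b_l+2a_la_{l-1}+b_{l-1},\qquad U_0=F_0,\quad U_l=n_{l-1}p^2F_l\,U_{l-1}.
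\end{gathered}
$$

By (B), $\|D_w\|\le3/2$ and $\|D_w^{-1}\|\le2$. Hence

$$
|k^l_{ij}|\le F_l,\qquad\|\nabla k^l_{ij}\|\le a_lF_l,\qquad\|\nabla^2k^l_{ij}\|\le b_lF_l.\tag{3}
$$

## IV. Equivariance Error of TL-Conv Networks

### A. Motivation: From Sums to Integrals

If the sums in (2) were integrals and $w$ were equal to $\hat w$, then (1) and a change of variables would give exact equivariance. So only two errors need to be estimated: that of replacing a sum by an integral, and that of replacing $g_w$ by $g_{\hat w}$ inside a filter.

### B. Tool: Two Calculus Estimates

**Lemma 1.** *Let $q\in C^2(\mathbb R^2)$ satisfy $|\partial_\nu^2q|\le M_\nu$ for $\nu=1,2$. Let $f$ be continuous and zero outside $(-\rho,\rho)^2$, with $f(y)\in\{0,q(y)\}$ for every $y$. Then*

$$
\Big|\sum_{\delta\in W}f(\delta)-\frac1{h^2}\int f\Big|\le\frac{(p+1)^2h^2}{8}\,(M_1+M_2).
$$

Lemma 1 applies to both $f=ku$ and $f=k\,\mathrm{ReLU}(u)$, with $q=ku$. The number of kinks is irrelevant. On a line, each kink lies at an end of an interval between two zeros of $q$, and Rolle's theorem bounds the slope there in terms of the length of that interval.

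**Lemma 2.** *Assume* (B)*. If $k\in C^1(\mathbb R^2)$ vanishes for $\|y\|\ge\rho$, then*

$$
\int|k(g_wy)-k(g_{\hat w}y)|\,dy\le10\,C_d\|w-\hat w\|\int\|\nabla k\|.
$$

### C. Method: Comparison with the Continuous Network

Define the continuous network by $v^0=r$ and

$$
v^l_i(x)=\frac1{h^2}\sum_j\int k^l_{ij}(x-y)\,\sigma_l\big(v^{l-1}_j(y)\big)\,dy.\tag{4}
$$

Each $v^l$ is $C^2$, because derivatives fall on the last filter and never pass through a ReLU.

**Proposition 1.** *Assume* (A)–(C) *and $p\ge8$. Then*

$$
\begin{aligned}
\big\|N^L[\pi_{\tilde A}r]-\pi_{\tilde A}v^L\big\|_\infty&\le U_L\sum_{l=1}^L\Big(10\,C_da_l\|w-\hat w\|+\tfrac53Q_lh^2\Big),\\
\big\|N^L[r]-v^L\big\|_\infty&\le U_L\sum_{l=1}^L\tfrac13Q_lh^2 .
\end{aligned}
$$

One argument gives both inequalities, the second being the case in which $\tilde A$ is the identity.

### D. Theory: Equivariance Error of the Entire Network

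**Theorem 1.** *Assume* (A)–(C)*. For all $L,p,t\ge1$, $h>0$ and $\tilde A\in S$,*

$$
E\le U_L\sum_{l=1}^L\Big(10\,C_da_l\|w-\hat w\|+2Q_lh^2\Big).\tag{5}
$$

*In particular, $E\le\tilde C\|w-\hat w\|+Ch^2$ with the constants of Theorem 4 in* [1]*, namely*

$$
\mathcal F=\prod_{l=1}^Ln_{l-1}p^2F_l,\qquad
\tilde C=\sum_{l=1}^L\frac{24F_0C_dG_l\mathcal F}{F_l},
$$

$$
C=8\mathcal F\sum_{l=1}^L\Big(\sum_{m=1}^l\frac{H_mF_0}{F_m}+\sum_{1\le m<m'\le l}\frac{2G_mG_{m'}F_0}{F_mF_{m'}}+\sum_{m=1}^l\frac{G_mG_0}{F_m}+\frac{H_0}4\Big).
$$

The input may be an image or a feature map. Taking $L=1$ with $n_0=1$ or $n_0=t$ therefore gives the three single-layer bounds in Theorem 3 of [1].

The proof is unchanged if the filter bounds in (A) are imposed on $k^l_{ij}$ instead of $\varphi$. In that case (3) still holds, and the argument for $p\le7$ is applied to $k^1_{ij}$. For $p\le7$, the bound follows from the size of the outputs alone and needs neither (B) nor (C).

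## V. Counterexamples

We show that neither (B) nor (C) can be omitted. In both examples, $L=n_0=1$, $w=\hat w$, and $p$ is odd and tends to infinity with $h=2/(p+1)$, so that $\rho=1$.

Fix a smooth radial $\varphi$ that is positive in the open unit disc and zero elsewhere. Fix a smooth $r$ that is positive in the open disc of radius $1/10$ about a point $z$ and zero elsewhere. Then (A) holds with constants independent of $h$. The claimed bound

$$
Ch^2=p^2h^2(8F_0H_1+8G_0G_1+2F_1H_0)
$$

stays bounded. We evaluate both outputs at the origin.

### A. A Filter Cut Off by the Stencil

Take $t=8$, $w=[0,3/2,3/2]$ and $z=(4/5,4/5)$, and let $\tilde A$ be the rotation by $\pi/4$. Condition (B) holds.

The function $\pi_{\tilde A}r$ is supported within $1/10$ of a point on a coordinate axis at distance $4\sqrt2/5>11/10$ from the origin. It vanishes on $[-1,1]^2$, so $N^1[\pi_{\tilde A}r](0)=0$. The support of $r$ lies inside that square, so

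$$
\pi_{\tilde A}N^1[r](0)=\sum_{\delta\in W}\varphi(2\delta/3)\,r(-\delta)\sim c\,h^{-2}
$$

for some $c>0$. The bound therefore fails without (C).

### B. A Degenerate Scale

Take $t=4$, $w=[0,1,h]$ and $z=(1/2,0)$, and let $\tilde A$ be a quarter turn. Condition (C) holds.

The sampled filter $\varphi(y_1,y_2/h)$ vanishes on every row of $W$ except the horizontal axis. The map $g_w$ sends this axis to the vertical axis, where $r=0$. Hence $N^1[\pi_{\tilde A}r](0)=0$, whereas

$$
\pi_{\tilde A}N^1[r](0)=\sum_{m\in\mathbb Z}\varphi(mh,0)\,r(-mh,0)\sim c\,h^{-1}
$$

for some $c>0$. The bound therefore fails without (B).

## VI. Conclusion

The equivariance error bound for TL-Conv networks follows from a quadrature estimate, a filter deformation estimate and one induction. The argument accounts fully for the kinks of ReLU and gives constants no larger than the original ones. It remains to obtain equally simple bounds for networks with resampling or normalization layers, which the theorem does not cover.

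## Appendix: Proofs

### A. Proof of Lemma 1

Restrict $f$ and $q$ to a line parallel to the $\nu$-th axis, and call the points of $-\rho+h\mathbb Z$ nodes. Let $K$ be the $h$-periodic function with

$$
K(-\rho+s)=\frac{s(h-s)}2-\frac{h^2}{16},\qquad0\le s\le h .
$$

Then $|K|\le h^2/16$, $K''=-1$ between nodes, and $K'$ jumps by $h$ at each node.

Let $(\lambda,\mu)$ be a component of the open set $\{f\ne0\}$ on the line. There $f=q$, and $q(\lambda)=q(\mu)=0$ by continuity. Two integrations by parts give

$$
h\sum_{\text{nodes }s\in(\lambda,\mu)}q(s)-\int_\lambda^\mu q=\int_\lambda^\mu Kq''-\big[Kq'\big]_\lambda^\mu .
$$

By Rolle's theorem, $q'$ has a zero in $(\lambda,\mu)$, so $|q'(\lambda)|+|q'(\mu)|\le M_\nu(\mu-\lambda)$. The right-hand side is therefore at most $M_\nu h^2(\mu-\lambda)/8$ in absolute value. The components have total length at most $(p+1)h$. Summing over them gives, on every such line,

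$$
\Big|h\sum_{\text{nodes }s}f(s)-\int f\Big|\le\frac{M_\nu(p+1)h^3}{8}.\tag{6}
$$

Now start from $h^2\sum_Wf$. Apply (6) with $\nu=1$ on each of the $p$ rows, each of which has weight $h$. Then apply it with $\nu=2$ under the integral over $y_1\in(-\rho,\rho)$. The total error is at most $(p+1)^2h^4(M_1+M_2)/8$. Dividing by $h^2$ proves the lemma. ∎

### B. Proof of Lemma 2

For $0\le\tau\le1$, let $D$ and $g$ be the matrices with parameter $w+\tau(\hat w-w)$, and let a dot denote $d/d\tau$. Along this segment,

$$
\|D\|\le\tfrac32,\qquad\|D^{-1}\|\le2,\qquad\|\dot D\|\le\big(\tfrac32+1\big)\|w-\hat w\|.
$$

Consequently,

$$
\|\dot gg^{-1}\|=\big\|\dot DD^{-1}-D\tilde A^{-1}D^{-1}\dot D\tilde AD^{-1}\big\|\le(2+6)\|\dot D\|\le20\|w-\hat w\|.
$$

With $z=gy$, we have $\frac d{d\tau}k(gy)=\nabla k(z)\cdot\dot gg^{-1}z$. Also $dz=dy$, and $\|z\|\le\rho=C_d/2$ wherever $\nabla k(z)\ne0$. Integrating the absolute value over $y$ and $\tau$ proves the lemma. ∎

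### C. Proof of Proposition 1

Since $p\ge8$, we have $(p+1)^2\le81p^2/64$. Thus $(p+1)^2/8\le p^2/6$, and the disc of radius $\rho$ has area at most $(81\pi/256)p^2h^2\le p^2h^2$. By (3), (4) and (C), for all $l\ge0$,

$$
|v^l_i|\le U_l,\qquad\|\nabla v^l_i\|\le a_lU_l,\qquad\|\nabla^2v^l_i\|\le b_lU_l.\tag{7}
$$

Here the first bound follows by induction. The other two follow from the first by differentiating the filter in (4).

Put $\varepsilon_l=\|N^l[\pi_{\tilde A}r]-\pi_{\tilde A}v^l\|_\infty$, so that $\varepsilon_0=0$. Fix $l\ge1$, $i$ and $x$, and write

$$
u=\pi_{\tilde A}v^{l-1},\qquad k_j=k^l_{ij},\qquad k_j^*=k^l_{\tilde A^{-1}i,\,\tilde A^{-1}j}.
$$

A change of variables in (4), using $\det g_{\hat w}=1$, gives

$$
(\pi_{\tilde A}v^l)_i(x)=\frac1{h^2}\sum_j\int k_j^*(g_{\hat w}y)\,\sigma_l\big(u_j(x-y)\big)\,dy.\tag{8}
$$

We pass from formula (2) for $N^l[\pi_{\tilde A}r]_i(x)$ to (8) in three steps.

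*(I) Replace $N^{l-1}[\pi_{\tilde A}r]$ by $u$.* Since $\sigma_l$ is 1-Lipschitz, the change is at most $n_{l-1}p^2F_l\,\varepsilon_{l-1}=U_l\varepsilon_{l-1}/U_{l-1}$.

*(II) Replace the sums by integrals.* For each $j$, use Lemma 1 with

$$
f(y)=k_j(y)\,\sigma_l\big(u_j(x-y)\big),\qquad q(y)=k_j(y)\,u_j(x-y).
$$

Let $\gamma_\nu$ be the norm of the $\nu$-th column of $g_{\hat w}$. By (3), (7) and the product rule,

$$
|\partial_\nu^2q|\le F_lU_{l-1}\big(b_l+2a_la_{l-1}\gamma_\nu+b_{l-1}\gamma_\nu^2\big)\le F_lU_{l-1}Q_l\max(1,\gamma_\nu^2).
$$

The change is therefore at most $\kappa U_lQ_lh^2/6$, where $\kappa=\max(1,\gamma_1^2)+\max(1,\gamma_2^2)$. Since $\|g_{\hat w}\|\le3$ and $\det g_{\hat w}=1$, we have $\gamma_\nu^2\le9$ and $\gamma_1^2+\gamma_2^2\le9+1/9$. Hence $\kappa\le10$.

*(III) Replace $k_j(y)$ by $k_j^*(g_{\hat w}y)$.* By (1), $k_j(y)=k_j^*(g_wy)$. We have $|\sigma_l(u_j)|\le U_{l-1}$ and $\int\|\nabla k_j^*\|\le a_lF_lp^2h^2$. By Lemma 2, the change is at most $10\,C_da_lU_l\|w-\hat w\|$.

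Adding the three changes yields

$$
\frac{\varepsilon_l}{U_l}\le\frac{\varepsilon_{l-1}}{U_{l-1}}+\frac\kappa6Q_lh^2+10\,C_da_l\|w-\hat w\|.
$$

Summing over $l$ gives the first inequality. If $\tilde A$ is the identity, then so are $g_w$ and $g_{\hat w}$. In that case $\kappa=2$ and step (III) changes nothing, which gives the second inequality. ∎

### D. Proof of Theorem 1

For $p\ge8$, add the two inequalities of Proposition 1. Since $\pi_{\tilde A}$ preserves the supremum norm, this gives (5).

Let $p\le7$, and let $\varphi$ be a base filter of the first layer. Take a point of the disc $\|y\|\le\rho$ where $|\varphi|$ is largest, and a nearest point on the boundary circle. They are at most $\rho$ apart, $\nabla\varphi$ vanishes at both, and $\varphi$ vanishes at the second. Taylor expansion from both points to their midpoint gives

$$
\max|\varphi|\le2\cdot\frac{H_1}2\Big(\frac\rho2\Big)^2\le4H_1h^2=F_1b_1h^2 .
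$$

By (2), both $N^L[r]$ and $N^L[\pi_{\tilde A}r]$ are then bounded by $U_Lb_1h^2$. Thus $E\le2U_Lb_1h^2$, which implies (5).

It remains to compare constants. We have $U_L=F_0\mathcal F$ and $10a_l=20G_l/F_l\le24G_l/F_l$, which accounts for $\tilde C$. Moreover,

$$
\begin{aligned}
2U_LQ_1&=8\mathcal F\Big(\frac{H_1F_0}{F_1}+\frac{G_1G_0}{F_1}+\frac{H_0}4\Big),\\
2U_LQ_l&=8\mathcal F\Big(\frac{H_lF_0}{F_l}+\frac{H_{l-1}F_0}{F_{l-1}}+\frac{2G_{l-1}G_lF_0}{F_{l-1}F_l}\Big),\qquad l\ge2 .
\end{aligned}
$$

For each $l$, these terms occur in the $l$-th summand of $C$, and all its other terms are nonnegative. ∎
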